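# A Kiefer–Wolfowitz Algorithm with Randomized Differences in the Presence of Saddle Points

Claude

*Autonomous unpublished manuscript*

***Abstract*— For a function with one stationary point, Chen, Duncan, and Pasik-Duncan found a necessary and sufficient noise condition for the convergence of a truncated Kiefer–Wolfowitz algorithm with randomized differences. Their theorem is extended here to functions with many stationary points. The noise is assumed to be independent of the perturbations, and each component of the stationary set to be either a point or a set of strict saddles with a spectral gap. Under mild conditions on the gains, the stationary values, and the reset point, the same noise condition is then necessary and sufficient for convergence to a stationary point that is not a strict saddle, from every initial point. For one-sided differences with perturbations that take at least four values, nothing more is asked of the noise. For two-sided differences with symmetric perturbations, the noise must only be nonzero infinitely often. For independent noise the condition is also shown to be equivalent to an explicit series test on the absolute values of the noise. Examples show that neither the independence nor the nonvanishing can be omitted.**

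***Index Terms*—Kiefer–Wolfowitz algorithm, necessary and sufficient noise conditions, randomized differences, saddle points, simultaneous perturbation.**

## I. Introduction

The Kiefer–Wolfowitz (KW) algorithm [9] searches for a maximum of a function $L:\mathbb R^\ell\to\mathbb R$ whose values are measured with noise. In the simultaneous perturbation form of Spall [18], the gradient $f=\nabla L$ is estimated from two measurements taken along a random vector $\Delta_k$, with a difference parameter $c_k$, and the estimate is applied with a gain $a_k$.

Chen, Duncan, and Pasik-Duncan [4] added truncations at expanding bounds. They assumed that $f$ is locally Lipschitz, that the maximum $x^0$ is the only zero of $f$, and that $\sum a_k^p<\infty$ for some $p\in(1,2]$. Their main theorem states that the estimates converge to $x^0$ almost surely if and only if the noise has a certain decomposition, which is recalled in (4) below. Wang and Chong [19] proved a deterministic theorem of the same type, also for a single optimum.

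If $f$ has other zeros, these methods give only convergence to the set of zeros [3], [4, Remark 2], and the limit might be a saddle point or a minimum. Theorems that exclude such limits go back to Pemantle [14] and to Brandière and Duflo [2]; see also [1], [5], [11], and, for a gradient-free method, [12]. A recent general version is due to Raimond and Tarrès [16, Th. 2.2.4]. It writes the error in the $k$th step as $\gamma_k(\varepsilon_k+r_k)$ and includes the following requirements.

- A1) $(\varepsilon_k)$ is a martingale difference sequence. Its conditional variance in the unstable directions is bounded away from zero, and a conditional moment of order greater than two is bounded.
- A2) $\sum\gamma_k^2<\infty$ and $\sum\|r_k\|^2<\infty$.

For a KW algorithm with noise of constant size, $\gamma_k=a_k/c_k$. Placing the usual bound for the bias in $r_k$ leads to $\sum c_k^4<\infty$ for one-sided and $\sum c_k^6<\infty$ for two-sided differences. This excludes the common choice $c_k=k^{-1/6}$.

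Other work avoids A1). Flokas *et al.* [6] treat noiseless differences with a random initial point, and Ren *et al.* [17] inject an isotropic perturbation. Qiu *et al.* [15] remove the excitation condition for stochastic methods by a pathwise Lyapunov–Perron argument. However, a theory that allows all of the errors to vanish must exclude some initial points, and a random initial point is of no help once the algorithm has been reset to a fixed point.

In this paper the algorithm of [4] is left unchanged, and its necessary and sufficient condition is proved in the presence of saddle points (Theorem 1). The noise is assumed to be independent of the perturbations and to satisfy one of the alternatives in H4) below, the first of which imposes nothing further on it. Conditions A1) and A2) are eliminated. The noise need not be centered, have moments, or be bounded below; $c_k$ may tend to zero at any rate; and the initial point is arbitrary. Only continuity of the Hessian near the saddle points is used. Noise that depends on the estimates, which A1) permits, is not covered by this part of the theorem, and Example 3 shows that some such restriction is unavoidable. Theorem 1 also replaces the decomposition, for independent noise, by a series test that involves neither the perturbations nor the signs of the noise.

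The main step is Theorem 2. Its proof changes one perturbation, chosen at a stopping time, and compares the two resulting runs. The additive noise cancels in their difference, so no estimate of its size is needed. Pairs of runs were used by Jin *et al.* [8] to analyze an injected perturbation, and the conclusion is a nonlinear analogue of Lévy's theorem on the continuity of sums of independent random variables. The series test is modeled on Prokhorov's criterion for the strong law and rests on a version of a tail estimate of Montgomery-Smith [13]. Lemmas 1 and 2 use known techniques [1], [3], [10], [20] and are proved for completeness.

## II. The Algorithm and Its Convergence

Let $(\Delta_k^i,\ i=1,\dots,\ell,\ k\ge0)$ be independent random variables with a common law $\mu$. The support $V$ of $\mu$ is a compact subset of $\mathbb R\setminus\{0\}$, and $E(1/\Delta_k^i)=0$. Put

$$\Delta_k=[\Delta_k^1,\dots,\Delta_k^\ell]^T,\qquad g(\Delta)=[1/\Delta^1,\dots,1/\Delta^\ell]^T,\qquad g_k=g(\Delta_k),\qquad A_k=g_k\Delta_k^T .$$

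Then $Eg_k=0$, $EA_k=I$, and $Eg_kg_k^T$ is a positive multiple of $I$. Fix $G\ge1$ such that $\|\Delta\|\le G$ and $\|g(\Delta)\|\le G$ on $V^\ell$.

The measurements are $y_{k+1}^\pm=L(x_k\pm c_k\Delta_k)+\xi_{k+1}^\pm$ and $y_{k+1}^0=L(x_k)+\xi_{k+1}^0$. For the one-sided and the two-sided algorithm, respectively, let

$$y_{k+1}=\frac{(y_{k+1}^+-y_{k+1}^0)g_k}{c_k},\qquad \xi_{k+1}=\xi_{k+1}^+-\xi_{k+1}^0,\qquad \eta_k=\frac{\xi_{k+1}}{c_k}\tag{1}$$

$$y_{k+1}=\frac{(y_{k+1}^+-y_{k+1}^-)g_k}{2c_k},\qquad \xi_{k+1}=\xi_{k+1}^+-\xi_{k+1}^-,\qquad \eta_k=\frac{\xi_{k+1}}{2c_k}.\tag{1$'$}$$

For continuously differentiable $L$, both cases have the form $y_{k+1}=Y_k(x_k,\Delta_k)$, where

$$Y_k(x,\Delta)=g(\Delta)\big(D_k(x,\Delta)+\eta_k\big),\qquad D_k(x,\Delta)=\int\Delta^Tf(x+sc_k\Delta)\,\pi(ds)\tag{2}$$

and $\pi$ is the uniform law on $[0,1]$ for (1) and on $[-1,1]$ for (1′).

Fix $x_0,x^*\in\mathbb R^\ell$ and positive numbers $M_k\uparrow\infty$. The algorithm is

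$$x_{k+1}=\begin{cases}x_k+a_ky_{k+1},&\text{if }\|x_k+a_ky_{k+1}\|\le M_{\sigma_k}\\ x^*,&\text{otherwise}\end{cases}\tag{3}$$

where $\sigma_k$ counts the truncations, that is, the occurrences of the second case, before time $k$. The algorithm *settles at* $z$ if there are finitely many truncations and $x_k\to z$. If $z\ne x^*$, this just means $x_k\to z$.

Let $J=\{x:f(x)=0\}$. Where $L$ is twice continuously differentiable, denote its Hessian by $H(x)$ and the eigenvalues of $H(x)$ by $\lambda_1(x)\ge\dots\ge\lambda_\ell(x)$, and put $\lambda_{\ell+1}=-\infty$. For $r=1,\dots,\ell$ define the open set

$$O_r=\{x:\ L\text{ is }C^2\text{ near }x\text{ and }\lambda_r(x)>\max(0,\lambda_{r+1}(x))\}$$

and let $S_r=J\cap O_r$. The union $S=\bigcup_rS_r$ consists of the stationary points near which $L$ is $C^2$ and at which the Hessian has a positive eigenvalue. They are called *strict saddles*. Nondegenerate minima are included.

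The following conditions are used.

- H1) $L$ is continuously differentiable, $L(J)$ contains no interval of positive length, and $\sup_{\|x\|=r_0}L(x)<L(x^*)$ for some $r_0>\|x^*\|$.
- H2) $a_k>0$, $c_k>0$, $c_k\to0$, $\sum a_k=\infty$, and $\sum\exp(-\lambda/a_k)<\infty$ for every $\lambda>0$.
- H3) Each connected component of $J$ is a single point or is contained in one of the sets $S_r$.
- H4) The sequence $(\xi_k)$ is independent of the sequence $(\Delta_k)$, and one of the following holds:
  - a) the algorithm is one-sided and $V$ has at least four points;
  - b) the algorithm is two-sided, $\mu$ is symmetric, and a.s. $\xi_k\neq0$ for infinitely many $k$;
  - c) the algorithm is one-sided, $\mu$ is symmetric, and $\sup_k|\xi_{k+1}|/c_k^2=\infty$ a.s.;
  - d) $\limsup_k|\xi_{k+1}|/c_k>0$ a.s.

*Remark 1:* If $J$ is countable, then H3) and the condition on $L(J)$ hold. Condition H3) also allows continua of strict saddles on which the number of positive eigenvalues is constant. The last condition in H2) is standard [1]. It implies $a_k\to0$, and it holds if $\sum a_k^p<\infty$ for some $p>0$ or if $a_k\log k\to0$.

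Let $\mathcal N$ be the event that the noise condition of [4] holds: for each $j\in\{1,\dots,\ell\}$ there is a decomposition

$$\xi_k=e_k^j+\nu_k^j,\qquad \sum_k\frac{a_ke_{k+1}^j}{c_k\Delta_k^j}\ \text{ converges},\qquad \frac{\nu_{k+1}^j}{c_k\Delta_k^j}\to0 .\tag{4}$$

To state the series test, put

$$t_k=\sum_{i<k}a_i,\qquad I_n=\{k:n\le t_k<n+1\},\qquad b_k=\frac{a_k|\xi_{k+1}|}{c_k}.$$

For $\varepsilon>0$ let $\tau_n(\varepsilon)$ be the least $\tau\ge0$ such that $\sum_{k\in I_n}(b_k-\tau)^+\le\varepsilon$, and let

$$v_n(\varepsilon)=\sum_{k\in I_n}\min(b_k,\tau_n(\varepsilon))^2 .\tag{5}$$

Thus $v_n(\varepsilon)$ is the sum of squares that remains after a total amount of at most $\varepsilon$ has been cut from the largest terms. It is nonincreasing in $\varepsilon$. With the convention $\exp(-\varepsilon/0)=0$, let $\mathcal Q$ be the event that

$$\sum_n\exp\big(-\varepsilon/v_n(\varepsilon)\big)<\infty\quad\text{for every }\varepsilon>0 .\tag{6}$$

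The main result follows. Equalities of events are understood up to null sets.

*Theorem 1:* Assume H1) and H2), and let $x_0$ be arbitrary.

1) If $J$ is totally disconnected, then for any noise the event that the algorithm settles at a point of $J$ equals $\mathcal N$.
2) If $(\xi_k)$ is independent of $(\Delta_k)$, then $\mathcal N=\mathcal Q$. Almost surely outside $\mathcal Q$, the algorithm settles at no point of $\mathbb R^\ell$.
3) If H3) and H4) hold, then

$$\{\text{the algorithm settles at a point of }J\setminus S\}=\mathcal N=\mathcal Q .\tag{7}$$

In particular, if in 3) $J\setminus S=\{x^0\}$ and $x^*\ne x^0$, then $x_k\to x^0$ a.s. if and only if (4) holds a.s., and if and only if (6) holds a.s.

*Remark 2:* The main theorem of [4] is the case $J=\{x^0\}$ of part 1). The finiteness of the number of truncations has to be part of the statement when $x^*=x^0$, since a noise so large that every step is truncated gives $x_k=x^0$ for all $k\geq1$. Parts 2) and 3) are the contribution of this paper. If $L$ is $C^2$ and its stationary points are nondegenerate, then $J\setminus S$ is the set of its local maxima.

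Two lemmas precede the proof. For $T>0$ let $W(n,T)=\{m\ge n:t_m-t_n\le T\}$. A sequence $(u_k)$ of vectors or matrices is called *negligible* if it satisfies the condition of Kushner and Clark [10]:

$$\lim_{n\to\infty}\ \max_{m\in W(n,T)}\Big\|\sum_{k=n}^{m-1}a_ku_k\Big\|=0\quad\text{for every }T>0 .$$

Since $\sum_{k\in I_n}a_k\to1$, it is equivalent to require that the largest partial sum of $a_ku_k$ within the block $I_n$ tend to zero in norm. A sequence that tends to zero is negligible.

*Lemma 1:* Assume H2). Then $\mathcal N$ is the event that $(\eta_kg_k)$ is negligible. Moreover, $(A_k-I)$ is negligible a.s.

*Proof:* Fix $j$ and let $u_k=\xi_{k+1}/(c_k\Delta_k^j)$, which is a constant multiple of the $j$th component of $\eta_kg_k$. Clearly (4) makes $(u_k)$ negligible. Conversely, let $(u_k)$ be negligible. For $k\in I_n$ put

$$\bar u_k=\frac{\sum_{i\in I_n}a_iu_i}{\sum_{i\in I_n}a_i},\qquad \nu_{k+1}^j=c_k\Delta_k^j\bar u_k .$$

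Then $\bar u_k\to0$. The partial sums of $\sum a_k(u_k-\bar u_k)$ vanish at the end of each block and tend to zero within the blocks. This gives (4).

Each entry of $A_k-I$ forms an independent, centered sequence bounded by $G^2$. Let $\bar a_n=\max_{k\in I_n}a_k$, so that $\sum_{I_n}a_k^2\le2\bar a_n$ for large $n$. By Hoeffding's inequality (A.1), the probability that a weighted partial sum of this entry in $I_n$ exceeds $\varepsilon$ in absolute value is at most $2\exp(-\varepsilon^2/(4G^4\bar a_n))$. These bounds are summable by H2), and the Borel–Cantelli lemma applies. □

*Lemma 2:* Assume H1) and H2), and consider a sample path on which $(\eta_kg_k)$ and $(A_k-I)$ are negligible. Then there are finitely many truncations, and the limit points of $(x_k)$ form a nonempty compact connected subset of $J$.

*Proof:* Fix $R>0$. Let $C$ be a bound and $\omega$ a modulus of continuity for $f$ on the ball of radius $R+1$, and put $C_1=G^2C+1$. Call $[p,q]$ an *$R$-run* if none of the steps $p,\dots,q-1$ is truncated and $\|x_k\|\le R$ for $p\le k\le q$. By (2), $a_ky_{k+1}\to0$ along the indices with $\|x_k\|\le R$.

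Fix $T>0$, and let $[n,m]$ be an $R$-run with $m\in W(n,T)$ and $n$ large. By (2) and the negligibility of $(\eta_kg_k)$, the points $x_k+sc_k\Delta_k$, $n\le k\le m$, $|s|\le1$, are within $C_1T$ of $x_n$. With sums over $n\le k<m$,

$$\begin{aligned}x_m-x_n={}&(t_m-t_n)f(x_n)+\sum a_k(A_k-I)f(x_n)+\sum a_k\eta_kg_k\\&+\sum a_kA_k\int\big[f(x_k+sc_k\Delta_k)-f(x_n)\big]\pi(ds).\end{aligned}$$

Consequently $|L(x_m)-L(x_n)|\le CC_1T$, and

$$L(x_m)-L(x_n)\ge(t_m-t_n)\|f(x_n)\|^2-(CG^2+C_1)\,T\omega(C_1T)-o(1)$$

as $n\to\infty$. Thus, given $\rho>0$, for each sufficiently small $T$ and all large $n$,

$$\|f(x_n)\|\ge\rho\ \text{ and }\ t_m-t_n\ge T/2\quad\Longrightarrow\quad L(x_m)-L(x_n)\ge T\rho^2/4 .\tag{8}$$

Let $\alpha<\beta$ be such that $[\alpha,\beta]$ does not meet the compact set $L(J\cap\{\|x\|\le R\})$. By H1), every nonempty open interval contains such an $[\alpha,\beta]$. It is claimed that

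$$\text{for large }p\text{ there is no }R\text{-run }[p,q]\text{ with }L(x_p)\ge\beta\text{ and }L(x_q)\le\alpha .\tag{9}$$

Indeed, $\|f\|\ge\rho$ on $\{\|x\|\le R,\ \alpha\le L\le\beta\}$ for some $\rho>0$. Choose $T$ so that (8) holds and $CC_1T<(\beta-\alpha)/2$. In such a run, let $n$ be the last index with $L(x_n)\ge(\alpha+\beta)/2$. Since the steps are small, $L(x_n)\le\beta$. The choice of $T$ gives $q\notin W(n,T)$, so $m=\max W(n,T)$ satisfies $m<q$ and $t_m-t_n\ge T/2$. By (8), $L(x_m)>L(x_n)$, contrary to the choice of $n$.

Suppose that there are infinitely many truncations, and take $R=r_0+1$. There are arbitrarily large $p$ with $x_p=x^*$ and $M_{\sigma_p}>R$. After such a $p$, no step from a point with $\|x_k\|<r_0$ is truncated. Hence there is a first $q>p$ with $\|x_q\|\ge r_0$, the interval $[p,q]$ is an $R$-run, and $\|x_q\|=r_0+o(1)$. This contradicts (9) for an interval $[\alpha,\beta]$ lying strictly between $\sup_{\|x\|=r_0}L(x)$ and $L(x^*)$.

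Therefore the truncations cease, and for a suitable $R$ every $[p,q]$ with $p$ large is an $R$-run. By (9), $L(x_k)$ converges. By (8), $f(x_k)\to0$. The limit set is connected because $(x_k)$ is bounded and $x_{k+1}-x_k\to0$. □

The proof of Theorem 1 also uses Theorem A of the Appendix and Theorem 2 of Section III, neither of which depends on it.

*Proof of Theorem 1—Part 1):* Sufficiency follows from Lemmas 1 and 2, since a nonempty connected subset of $J$ is a point. For necessity, suppose that the algorithm settles at $z\in J$. Then $(y_{k+1})$ is negligible and $g_kD_k(x_k,\Delta_k)\to0$. By (2), $(\eta_kg_k)$ is negligible, so $\mathcal N$ holds. This argument for necessity uses no assumption on $J$.

*Part 2):* By independence and Fubini's theorem, the noise may be taken to be deterministic. Apply Theorem A on each block $I_n$, with $\beta_k=a_k\xi_{k+1}/c_k$ and $\zeta_k=1/\Delta_k^j$.

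Suppose that (6) holds. By the monotonicity of $v_n$, $\sum_n\exp(-\lambda/v_n(\varepsilon))<\infty$ for all $\lambda,\varepsilon>0$. The bound (A.2) and the Borel–Cantelli lemma show that $(\eta_kg_k)$ is negligible a.s.

Suppose that the series in (6) diverges for some $\varepsilon$. With $p,\kappa$ as in Theorem A, choose $0<\varepsilon'\le\varepsilon$ such that $\varepsilon'^2\log(1/p)\le\varepsilon$. By (A.3),

$$P\Big(\sum_{k\in I_n}\beta_k\zeta_k\ge\kappa\varepsilon'\Big)\ge p\exp(-\varepsilon/v_n(\varepsilon))$$

and the same holds with $-\beta_k$ in place of $\beta_k$. The blocks are independent. Hence a.s. the block sums are infinitely often at least $\kappa\varepsilon'$ and infinitely often at most $-\kappa\varepsilon'$, so $\sum_{I_n}a_k\eta_kg_k$ has no limit. In particular $\mathcal N$ fails. If the algorithm settled at some $z$, then $\sum_{I_n}a_ky_{k+1}\to0$, and Lemma 1 would give $\sum_{I_n}a_kg_kD_k(x_k,\Delta_k)\to f(z)$. Then $\sum_{I_n}a_k\eta_kg_k\to-f(z)$, which has just been excluded.

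*Part 3):* By the necessity in part 1), the first event in (7) is contained in $\mathcal N$. Almost surely on $\mathcal N$, Lemma 2 shows that the truncations cease and that the limit set lies in one component of $J$. By Theorem 2, the limit set is a.s. not contained in any $S_r$. By H3), the component is therefore a single point of $J\setminus S$. The equality $\mathcal N=\mathcal Q$ is part 2). □

## III. Nonconvergence to Saddle Points

*Theorem 2:* Let $L$ be continuously differentiable, assume H2) and H4), and let $x_0$ be arbitrary. For each $r$, the probability is zero that $\mathcal N$ holds, the truncations cease, and all limit points of $(x_k)$ lie in $S_r$. In particular, the probability that the algorithm settles at a strict saddle is zero.

The last assertion follows from the first because settling at a point of $J$ implies $\mathcal N$.

Some reductions are made first. By independence, the noise is taken to be a deterministic sequence for which the relevant alternative in H4) holds. The run is then a function of $\boldsymbol\Delta=(\Delta_0,\Delta_1,\dots)$, and $x_k$ depends only on $\Delta_0,\dots,\Delta_{k-1}$. There are countably many compact subsets of $S_r$ such that every compact subset of $S_r$ lies in one of them. It therefore suffices to fix a compact $K\subset S_r$ and to show that

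$$\mathcal E=\mathcal N\cap\{\text{finitely many truncations}\}\cap\{\operatorname{dist}(x_k,K)\to0\}$$

has probability zero. On $\mathcal E$, $f(x_k)\to0$, and so $(y_{k+1})$ is negligible.

Choose $\rho_0>0$ such that $U=\{x:\operatorname{dist}(x,K)\le2\rho_0\}\subset O_r$. There are $\gamma,\Lambda>0$ such that

$$\lambda_r\ge\gamma+\max(0,\lambda_{r+1}),\qquad\|H\|\le\Lambda\qquad\text{on }U.\tag{10}$$

Let $\Pi(x)$ be the orthogonal projection onto the eigenspaces of $\lambda_1(x),\dots,\lambda_r(x)$. By (10), $\Pi$ is uniformly continuous on $U$, as is $H$. Put

$$d_k(x;\Delta,\Delta')=Y_k(x,\Delta)-Y_k(x,\Delta').$$

The first lemma says that two runs which both remain near $K$ cannot be separated in an unstable direction, however slightly.

*Lemma 3:* Let $0<\theta\le1/4$. There are measurable sets $R_N$, $N\ge0$, of perturbation sequences such that $\mathcal E\subset\bigcup_N\{\boldsymbol\Delta\in R_N\}$ a.s. and the following holds. If $\boldsymbol\Delta,\boldsymbol\Delta'\in R_N$ agree except possibly at one index $k\ge N$, then $x_k\in U$ and $d=d_k(x_k;\Delta_k,\Delta_k')$ satisfies

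$$\|\Pi(x_k)d\|\le2\theta\|d\| .\tag{11}$$

*Proof:* Choose $T>1$ with $\theta e^{\gamma(T-1)}\ge4$, and put $C_2=\exp(G^2\Lambda T)$. Let $C_*$ be the constant in (14) below, which depends only on $G$, $\Lambda$, and $T$. Choose $\varepsilon\in(0,1)$ with $\varepsilon\le\gamma\theta/2$ and $C_*\varepsilon\le1$. Choose $\rho\in(0,\rho_0]$ such that

$$\|H(x)-H(x')\|\le\varepsilon,\qquad\|\Pi(x)-\Pi(x')\|\le\theta\qquad\text{for }x,x'\in U,\ \|x-x'\|\le\rho\tag{12}$$

and put $\rho_1=\rho/(3C_2)$. Let $R_N$ consist of the sequences for which the following hold for every $n\ge N$:

- i) step $n$ is not truncated, $a_n\le\varepsilon$, and $c_nG\le\rho/3$;
- ii) $\operatorname{dist}(x_n,K)\le\rho_0$ and $\|f(x_n)\|\le\gamma\theta\rho_1/4$;
- iii) $\|x_m-x_n\|\le\rho_1/2$ and $\big\|\sum_{i=n}^{m-1}a_i(A_i-I)\big\|\le\varepsilon$ for all $m\in W(n,T)$.

By Lemma 1 and the negligibility of $(y_{k+1})$, almost every sequence in $\mathcal E$ belongs to some $R_N$.

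Suppose that (11) fails. Let $(x_j')$ be the run for $\boldsymbol\Delta'$, and put $\delta_j=x_j-x_j'$. Call an index $n>k$ *expanding* if $\delta_n\neq0$ and $\|\Pi(x_n)\delta_n\|\ge\theta\|\delta_n\|$. Since $\delta_{k+1}=a_kd$, it follows from iii) and (12) that $k+1$ is expanding and that $\|\delta_{k+1}\|\le\rho_1$.

Let $n$ be expanding with $\|\delta_n\|\le\rho_1$, and let $m=\max W(n,T)$. It will be shown that

$$m\text{ is expanding and }\ 3\|\delta_n\|\le\|\delta_m\|\le\rho/3 .\tag{13}$$

Write $H=H(x_n)$, $\Pi=\Pi(x_n)$, and $t=t_m-t_n\in[T-1,T]$. Let $n\le j<m$ and suppose that $\|\delta_j\|\le\rho/3$. The points $x_j-u\delta_j+sc_j\Delta_j$, $0\le u\le1$, $|s|\le1$, lie in the ball of radius $\rho$ about $x_n$, which is contained in $U$. Both runs use the same $\Delta_j$ and the same $\eta_j$, so (2) gives

$$\delta_{j+1}=\delta_j+a_jA_jH_j\delta_j$$

where $H_j$ is an average of the Hessians at these points. Thus $\|H_j\|\le\Lambda$ and $\|H_j-H\|\le\varepsilon$. By induction, $\|\delta_j\|\le C_2\|\delta_n\|\le\rho/3$ for $n\le j\le m$.

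Put $B_j=\sum_{i=n}^{j-1}a_i(A_i-I)$ and $u_j=\delta_j-B_jH\delta_j$. Then $u_n=\delta_n$ and

$$u_{j+1}-u_j=a_jHu_j+a_jHB_jH\delta_j+a_jA_j(H_j-H)\delta_j-B_{j+1}H(\delta_{j+1}-\delta_j).$$

Each of the last three terms is $O(\varepsilon a_j\|\delta_n\|)$, with a constant that depends only on $G,\Lambda,T$. Since $a_j\le\varepsilon$, it follows that $u_{j+1}=e^{a_jH}u_j+O(\varepsilon a_j\|\delta_n\|)$. Solving this recursion and using $\|u_m-\delta_m\|=O(\varepsilon\|\delta_n\|)$ gives

$$\|\delta_m-w\|\le C_*\varepsilon\|\delta_n\|\le\|\delta_n\|,\qquad w=e^{tH}\delta_n .\tag{14}$$

By (10) and the choice of $T$, with $\lambda_r=\lambda_r(x_n)$,

$$\|\Pi w\|\ge\theta e^{\lambda_rt}\|\delta_n\|\ge4\|\delta_n\|,\qquad\|(I-\Pi)w\|\le e^{(\lambda_r-\gamma)t}\|\delta_n\|\le\tfrac14\|\Pi w\| .$$

Together with (14), this yields $\|\Pi\delta_m\|\ge\frac34\|\Pi w\|\ge3\|\delta_n\|$ and $\|\delta_m\|\le\frac32\|\Pi w\|$. By (12), $\|\Pi(x_m)\delta_m\|\ge(\frac12-\theta)\|\delta_m\|\ge\theta\|\delta_m\|$. This proves (13).

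Repeated use of (13) produces an expanding index $m$ with $\rho_1<\|\delta_m\|\le\rho/3$. For this index,

$$\|f(x_m)-f(x_m')\|\ge\|H(x_m)\delta_m\|-\varepsilon\|\delta_m\|\ge(\gamma\theta-\varepsilon)\|\delta_m\|>\gamma\theta\rho_1/2 .$$

This contradicts ii), which holds for both runs. □

Now let $(\Delta,\Delta')$ be a pair of random vectors, each with the law of $\Delta_0$. In cases a) and d) of H4) they are taken to be independent, and in cases b) and c) $\Delta'=-\Delta$. For $x\in U$ put

$$q_k(x,\theta)=P\big(\|\Pi(x)d_k(x;\Delta,\Delta')\|>2\theta\|d_k(x;\Delta,\Delta')\|\big)$$

and put $q_k(x,\theta)=0$ for $x\notin U$.

*Lemma 4:* Almost surely on $\mathcal E$, $q_k(x_k,\theta)\to0$ for every $\theta>0$.

*Proof:* Since $q_k$ is nonincreasing in $\theta$, it suffices to treat a fixed $\theta\le1/4$. If the assertion fails, there are $N$ and $p>0$ such that the event

$$F=\{\boldsymbol\Delta\in R_N\}\cap\{q_k(x_k,\theta)\ge p\text{ for infinitely many }k\}$$

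has positive probability. Given $\varepsilon>0$, choose $m\ge N$ and an event $F_m\in\sigma(\Delta_0,\dots,\Delta_{m-1})$ with $P(F\triangle F_m)<\varepsilon$. Let $\tau$ be the first $k\ge m$ with $q_k(x_k,\theta)\ge p$. It is finite on $F$.

Enlarge the probability space so that $(\Delta_k,\tilde\Delta_k)$, $k\ge0$, are independent copies of $(\Delta,\Delta')$. Obtain $\boldsymbol\Delta'$ from $\boldsymbol\Delta$ by replacing $\Delta_\tau$ with $\tilde\Delta_\tau$ when $\tau<\infty$. The event $\{\tau=k\}$ is determined by $\Delta_0,\dots,\Delta_{k-1}$. Hence, given the pairs with index less than $k$, the vector $\Delta_k'$ has the law of $\Delta_0$, and so $\boldsymbol\Delta'$ has the same law as $\boldsymbol\Delta$.

Let $F'$ be the event defined as $F$ is, with $\boldsymbol\Delta'$ in place of $\boldsymbol\Delta$. The first $m$ terms of the two sequences agree, so $P(F'\triangle F_m)<\varepsilon$. Let $B$ be the event that $\tau<\infty$ and (11) fails at $k=\tau$. Conditioning on the past at time $\tau$ gives

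$$P(F_m\cap B)\ge p\,P(F_m\cap\{\tau<\infty\})\ge p\,(P(F)-\varepsilon).$$

Therefore $P(F\cap F'\cap B)\ge p(P(F)-\varepsilon)-2\varepsilon$, which is positive for small $\varepsilon$. But $F\cap F'\cap B$ is empty by Lemma 3. □

*Proof of Theorem 2:* Suppose that $P(\mathcal E)>0$, and fix a path in $\mathcal E$ on which the conclusion of Lemma 4 holds. Suppose that, along a subsequence, $x_k\to z\in K$ and $d_k(x_k;\Delta,\Delta')/s_k\to d(\Delta,\Delta')$ pointwise, for some numbers $s_k\neq0$. Then

$$\Pi(z)\,d(\Delta,\Delta')=0\quad\text{for almost every }(\Delta,\Delta').\tag{15}$$

Otherwise $\|\Pi(z)d\|>2\theta\|d\|$ would have positive probability for some $\theta>0$, and Fatou's lemma would contradict Lemma 4. Since $K$ is compact, the convergence of $x_k$ can always be arranged by passing to a further subsequence.

*Case b):* Both $g$ and $D_k(x,\cdot)$ are odd, so $d_k=2\eta_kg(\Delta)$. Use the indices with $\eta_k\ne0$ and $s_k=2\eta_k$. Then (15) gives $\Pi(z)g(\Delta)=0$ a.s. This is impossible, since $\Pi(z)\neq0$ and $g(\Delta)$ has a nonsingular covariance.

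*Case c):* Here

$$d_k=g(\Delta)\big(2\eta_k+D_k(x_k,\Delta)+D_k(x_k,-\Delta)\big)=g(\Delta)\big(2\eta_k+O(c_k)\big).$$

A subsequence with $|\eta_k|/c_k\to\infty$ gives the same contradiction.

*Case d):* Since $f(x_k)\to0$, $D_k(x_k,\cdot)\to0$ uniformly on $V^\ell$. Along a subsequence on which $|\eta_k|$ is bounded away from zero, $d_k/\eta_k\to g(\Delta)-g(\Delta')$. This limit has a nonsingular covariance, contrary to (15).

*Case a):* Put $s_k=|\eta_k|+\|f(x_k)\|+c_k>0$. Every subsequence has a further subsequence along which

$$x_k\to z\in K,\qquad(\eta_k,f(x_k),c_k)/s_k\to(\eta,\varphi,c),\qquad|\eta|+\|\varphi\|+c=1 .$$

Along it, Taylor's formula gives, uniformly on $V^\ell$,

$$\frac{D_k(x_k,\Delta)+\eta_k}{s_k}\to h(\Delta):=\eta+\varphi^T\Delta+\frac c2\Delta^TH(z)\Delta .\tag{16}$$

The polynomial $h$ is not zero, because $H(z)\ne0$. By (15) and the independence of $\Delta$ and $\Delta'$, the vector $\Pi(z)g(\Delta)h(\Delta)$ is a.s. constant. By continuity it is constant on $V^\ell$. Let $v$ be a unit eigenvector of $H(z)$ for $\lambda_1(z)>0$. Then $v^Tg(\Delta)h(\Delta)$ equals a constant $\kappa$ on $V^\ell$, that is,

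$$\Big(\sum_{i=1}^\ell v_i\prod_{j\ne i}\Delta^j\Big)h(\Delta)=\kappa\prod_{j=1}^\ell\Delta^j .\tag{17}$$

Both sides have degree at most three in each variable, and $V$ has at least four points. Hence (17) is an identity of polynomials. Its left side is not zero, so $\kappa\ne0$, and by unique factorization both factors on the left are monomials. It follows that, for some $i$, $v$ is plus or minus the $i$th coordinate vector and $h$ is a multiple of $\Delta^i$. Thus $\eta=c=0$ and $\varphi=\pm v$. In particular,

$$H(z)\varphi=\lambda_1(z)\varphi,\qquad(\varphi^Tg_k)(\varphi^T\Delta_k)=1\quad\text{for every }k .$$

Along the subsequence, $f(x_k)=s_k(\varphi+o(1))$, and by (16)

$$x_{k+1}-x_k=a_ks_k\big(g_k\,\varphi^T\Delta_k+o(1)\big).$$

Also $x_{k+1}-x_k\to0$ on $\mathcal E$, so $f(x_{k+1})-f(x_k)=(H(z)+o(1))(x_{k+1}-x_k)$. Therefore

$$\|f(x_{k+1})\|^2-\|f(x_k)\|^2\ge2f(x_k)^T\big(f(x_{k+1})-f(x_k)\big)=2a_ks_k^2\big(\lambda_1(z)+o(1)\big)$$

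which is eventually positive. Since the original subsequence was arbitrary, $\|f(x_{k+1})\|>\|f(x_k)\|$ for all large $k$. This is incompatible with $f(x_k)\to0$. □

## IV. Some Examples

*Example 1 (use of the series test):* Since $v_n(\varepsilon)\le\sum_{I_n}b_k^2$ and $e^{-\varepsilon/v}\le v/\varepsilon$, condition (6) holds whenever $\sum b_k^2<\infty$. This covers both noise classes of [4, Th. 2], for noise independent of the perturbations.

The test also decides cases in which $\sum b_k^2=\infty$. For large $k$ let $a_k=1/k$, $c_k=k^{-1/6}$, and

$$|\xi_{k+1}|=k^{1/3}(\log\log k)^{-\beta},\qquad\beta>0$$

with any signs that are independent of the perturbations. The $b_k$ within a block are comparable and their sum tends to infinity, so $v_n(\varepsilon)$ is of exact order $(\log n)^{-2\beta}$. Thus (6) holds if and only if $\beta>1/2$. Under H1) and H3), the algorithm settles a.s. at a point of $J\setminus S$ if $\beta>1/2$, and a.s. settles nowhere if $\beta\le1/2$.

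In the remaining examples $\ell=1$, $\Delta_k=\pm1$, $x_0=0$, and $M_0\geq2$. The gains satisfy H2), $a_k\le1/100$, and $c_k\le1$. The function $L$ is smooth and even, equals $x^2/2$ on $[-2,2]$, tends to $-\infty$ at infinity, and has $J=\{-3,0,3\}$. Then H1) and H3) hold, and $0\in S$.

*Example 2 (the alternatives in H4) are needed):* For the two-sided algorithm with $\xi_k\equiv0$, and for the one-sided algorithm with $\xi_{k+1}=-c_k^2/2$, the run is $x_k\equiv0$, although (4) holds. Hence the noise conditions in b) and c) cannot be omitted, and a) cannot be extended to two-point laws.

*Example 3 (independence is needed):* It is not enough that each $\Delta_k$ be independent of $\xi_1,\dots,\xi_{k+1}$ and of the earlier perturbations. Consider the two-sided algorithm. Let $\beta_k=a_k$ on an infinite set of indices and $\beta_k=0$ elsewhere, the set being so sparse that $\sum\beta_k^{1/2}\le1/2$. Let $\tau$ be the first $k$ with $|x_k|>1$, and define the noise by

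$$a_k\eta_k=\beta_k+\tfrac12(1+a_k)|x_k|\,1_{\{k<\tau\}} .$$

Then $\xi_{k+1}$ is a function of $\Delta_0,\dots,\Delta_{k-1}$, and $\eta_k\ge1$ infinitely often, so both b) and d) hold. For $k<\tau$ there is no truncation, and $x_{k+1}=(1+a_k)x_k+a_k\eta_k\Delta_k$. With $X_k=|x_k|^{1/2}$, on $\{k<\tau\}$,

$$E[X_{k+1}\mid\Delta_0,\dots,\Delta_{k-1}]\le\sqrt{1.01}\,\frac{\sqrt{3/2}+\sqrt{1/2}}2\,X_k+\beta_k^{1/2}\le0.98X_k+\beta_k^{1/2}.$$

Summation gives $EX_{k\wedge\tau}+0.02\,E\sum_{j<k\wedge\tau}X_j\le1/2$. Hence $P(\tau<\infty)\le1/2$ and $\sum_{j<\tau}X_j<\infty$ a.s. It follows that $\sum a_k|\eta_k|<\infty$ a.s., so (4) holds. Nevertheless the algorithm settles at the strict saddle $0$ with probability at least $1/2$.

## V. Conclusion

The convergence theorem of [4] has been strengthened in two ways for noise that is independent of the perturbations. First, under H1)–H4) its noise condition is necessary and sufficient for settling at a stationary point other than a strict saddle. This requires no injected noise, no random initial point, and no rate for the difference parameter. Second, the condition has been reduced to the series test (6). The results do not exclude saddle points whose Hessian has no positive eigenvalue, continua of saddles without a spectral gap, or local maxima that are not global. It remains open which kinds of dependence of the noise on the estimates are compatible with (7).

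## Appendix

The maximal form of Hoeffding's inequality [7] states that if $Z_1,\dots,Z_n$ are independent and centered with $|Z_k|\le h_k$, then for $u>0$

$$P\Big(\max_{m\le n}\Big|\sum_{k\le m}Z_k\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum h_k^2}\Big).\tag{A.1}$$

For Rademacher variables, the next result is essentially that of [13].

*Theorem A:* Let $(\zeta_k)$ be independent, identically distributed, and centered, with $|\zeta_k|\le G$ and $E\zeta_k^2=\sigma^2>0$. There are $\kappa>0$ and $p\in(0,1)$, depending only on $G$ and $\sigma$, with the following property. Let $\beta_1,\dots,\beta_n$ be real and $\varepsilon>0$. Let $\tau\ge0$ be the least number with $\sum(|\beta_k|-\tau)^+\le\varepsilon$, and put $v=\sum\min(|\beta_k|,\tau)^2$. Then

$$P\Big(\max_{m\le n}\Big|\sum_{k\le m}\beta_k\zeta_k\Big|>2G\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2}{2v}\Big)\tag{A.2}$$

and, if $v>0$,

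$$P\Big(\sum_{k\le n}\beta_k\zeta_k\ge\kappa\varepsilon\Big)\ge p^{\,1+\varepsilon^2/v}.\tag{A.3}$$

*Proof:* Put $w_k=\min(|\beta_k|,\tau)$, and write $\beta_k=\beta_k'+\beta_k''$ with $|\beta_k'|=w_k$ and $\sum|\beta_k''|\le\varepsilon$. The terms $\beta''_k\zeta_k$ contribute at most $G\varepsilon$ to any partial sum, so (A.2) follows from (A.1).

For a set $B$ of indices let $Z_B=\sum_B\beta_k\zeta_k$ and $s_B^2=\sum_B\beta_k^2$. Then $EZ_B^2=\sigma^2s_B^2$ and $EZ_B^4\le3G^4s_B^4$. By Hölder's inequality,

$$EZ_B^+=\tfrac12E|Z_B|\ge\frac{\sigma^3s_B}{2\sqrt3\,G^2}.$$

The Paley–Zygmund inequality, applied to $Z_B^+$, gives $P(Z_B\ge4\kappa s_B)\ge p$ for suitable $\kappa$ and $p$. Put $q=\varepsilon^2/v$. By independence, (A.3) follows if the indices can be partitioned into at most $1+q$ sets with $\sum_Bs_B\ge\varepsilon/4$.

Since $v>0$, also $\tau>0$, and hence $\sum(|\beta_k|-\tau)^+=\varepsilon$. Put $s=v/\varepsilon$, so that $v=qs^2$ and $\varepsilon=qs$.

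If $\tau\ge s$, at most $v/\tau^2\le q$ indices satisfy $|\beta_k|>\tau$. Take each of them as a singleton and the remaining indices as one more set. Then $\sum s_B\ge\varepsilon$.

If $q<2$, a single set suffices, because $s_B\ge\sqrt v>\varepsilon/\sqrt2$.

Finally, let $\tau<s$ and $q\ge2$. Each $w_k$ is less than $s$, and $\sum w_k^2=qs^2$. Collecting indices one at a time therefore yields $\lfloor q/2\rfloor$ disjoint sets with $s^2\le\sum_Bw_k^2<2s^2$. Add the unused indices to the last set. Then $\sum s_B\ge\lfloor q/2\rfloor s\ge\varepsilon/4$. □
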